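\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\algnewcommand\algorithmicinput{\textbf{INPUT:}}
\algnewcommand\INPUT{\item[\algorithmicinput]}
\algnewcommand\algorithmicoutput{\textbf{OUTPUT:}}
\algnewcommand\OUTPUT{\item[\algorithmicoutput]}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the TT-SVD Error Bound\\ for the Tensor Density Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Peng, Yang, Khoo and Wang, which bounds the error of a tensor-train density estimator under an additive model. The proof has three ingredients: an elementary inequality for TT-SVD that holds for perturbations of any size; a dimension-free second-moment bound for cluster functions; and the matrix Bernstein inequality. It uses no induction over the tensor cores and no lower bound on singular values. We obtain the original rate at the original sample size, with explicit constants and with one hypothesis removed.
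\end{abstract}

\section{Introduction}
Low-rank tensor formats make it possible to estimate densities in many variables. Let $x^{(1)},\dots,x^{(N)}$ be independent samples from an unknown density $p^*$ on $[0,1]^d$. The hard-thresholding estimator of \cite{peng2024} expands the empirical distribution in a product basis with $n$ functions per variable, and keeps the basis functions that involve at most $K$ variables. This gives an unbiased estimate $\hat c$ of the true coefficient tensor $c^*$. The tensor-train singular value decomposition (TT-SVD) then compresses $\hat c$ to a tensor $\tilde c$.

Theorem~1 of \cite{peng2024} shows that the compression also removes noise. When $p^*$ is additive, the bound on the relative error of $\tilde c$ scales with $\sqrt{dn/N}$, although $\hat c$ has on the order of $(dn)^K$ noisy entries.

\subsection{Our Contributions}
We prove that theorem from three short lemmas. The original proof, the only earlier one we know, is an induction over the cores supported by more than twenty auxiliary statements. At each core it checks that the rank, the row space and a spectral gap have survived the previous truncations, and then applies the perturbation theorems of \cite{wedin1972} and \cite{caizhang2018}. It also needs explicit singular vectors and singular values of the unfoldings of $c^*$, and uniform polynomial approximation. Our proof uses none of these. Apart from basic facts about the SVD and Legendre polynomials, the only result we quote is the matrix Bernstein inequality, which takes the place of the scalar one.

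The result is also slightly stronger. It holds for every $n\geqslant2$, its constants do not depend on $K$, and its failure probability is an arbitrary power of $1/(dn)$. It does not require the components of $p^*$ to be bounded below in norm.

\subsection{Main idea}
Each step of TT-SVD splits a matrix into a retained part $Y$ and a discarded part $R$, and these satisfy $RY^T=0$. If $C$ is the corresponding unfolding of $c^*$, then
\begin{equation}\label{eq:idea}
RC^T=R\,(C-Y)^T .
\end{equation}
Both factors on the right are small, so the discarded part meets the true row space only to second order. To use \eqref{eq:idea} we need $Y$ to be close to $C$ at every step. Since the projections computed by TT-SVD are nested, the signal lost up to any step is at most the final error. A single crude bound on the final error therefore controls all steps at once, and this replaces the induction.

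\subsection{Related work}
We describe the closest results and the ideas that we take from them.

\textbf{Error analysis of tensor-train density estimators.}
Other estimators in this format are based on optimization (\cite{novikov2021}) or on sketching (\cite{hur2023}). The estimator and the bound studied here are due to \cite{peng2024}. We keep two elements of their analysis. One is the projected noise $\eta_k$ in \eqref{eq:eta}. The other is the orthogonal splitting of the error over the steps, which goes back to \cite{oseledets2011}.

\textbf{Perturbation of tensor trains.}
Quasi-optimality of TT-SVD (\cite{oseledets2011}) gives $\|\tilde c-c^*\|_F\leqslant(1+\sqrt{d-1})\|\hat c-c^*\|_F$, and \cite{cai2022} improve the factor to $1+o(1)$ for small perturbations. Bounds of this type do not show a reduction of noise. \cite{zhou2022} reach optimal rates in a spiked model by following TT-SVD with further sweeps. Our splitting of the error is modeled on the formula of \cite{lubich2015} for the tangent projection of the tensor-train manifold. \cite{budzinskiy2023} prove curvature bounds for this manifold which, like our Lemma~\ref{lem:ttsvd}, hold globally and involve a sum over the unfoldings.

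\textbf{Matrix perturbation and variance bounds.}
For one matrix, \cite{luo2021} bound the lost signal by the discarded part plus the noise, and divide by a singular value to bound the subspace angle. Our crude bound and angle estimate follow this pattern. The orthogonality behind \eqref{eq:idea} is classical (\cite{wedin1972}), and expansions of the truncated matrix SVD with a quadratic remainder appear in \cite{vu2021}. Lemma~\ref{lem:moment} uses a standard counting property of the ANOVA decomposition (\cite{efron1981}).

\subsection{Organization}
Section~\ref{sec:ttsvd} defines the estimator, Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} proves the theorem from three lemmas, which are proved in Appendix~\ref{app:lemmas}.

\subsection{Tensor notations}
Throughout, $d,n\geqslant2$ and $1\leqslant K\leqslant d$. A tensor is a real array $A(l)$ indexed by $l\in\{1,\dots,n\}^d$, with the Euclidean inner product and norm $\|\cdot\|_F$. For a matrix, $\|\cdot\|_2$ is the operator norm and $\sigma_i(\cdot)$ is the $i$-th largest singular value, which is zero when $i$ exceeds the rank.
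\begin{enumerate}
\item \textbf{Unfolding matrix.} The matrix $A^{(k)}\in\mathbb R^{n^k\times n^{d-k}}$ has rows indexed by $(l_1,\dots,l_k)$ and columns indexed by $(l_{k+1},\dots,l_d)$, both in lexicographic order.
\item \textbf{Action on leading indices.} An $n^k\times n^k$ matrix $M$ acts on tensors by $(MA)^{(k)}=MA^{(k)}$. For $k<d$, the matrices $M$ and $M\otimes I_n$ have the same action.
\item \textbf{Cluster order.} For a multi-index $l$, we write $|l|$ for the number of its entries that differ from $1$. Among the multi-indices of a fixed length not exceeding $d$, at most $(1+d(n-1))^J\leqslant(dn)^J$ satisfy $|l|\leqslant J$.
\end{enumerate}

\section{Tensor-train SVD (TT-SVD)}\label{sec:ttsvd}
Let $\phi_1,\dots,\phi_n$ be the orthonormal Legendre polynomials of degrees $0,\dots,n-1$ on $[0,1]$. Thus $\phi_1\equiv1$ and $\phi_i^2\leqslant2i-1$. Put $\Phi_l(x)=\prod_{j=1}^d\phi_{l_j}(x_j)$. Let $\xi(x)$ be the tensor whose entry at $l$ is $\Phi_l(x)$ if $|l|\leqslant K$, and $0$ otherwise. The empirical and true coefficient tensors are
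\begin{equation*}
\hat c=\frac1N\sum_{i=1}^N\xi(x^{(i)}),\qquad c^*=\E\,\hat c=\int\xi(x)\,p^*(x)\dd x .
\end{equation*}
In \cite{peng2024} they are written $\mathrm{diag}(w_K)\Phi^T\hat p$ and $\mathrm{diag}(w_K)\Phi^Tp^*$. The estimator $\tilde c$ is the output of the following algorithm of \cite{oseledets2011}.

\begin{algorithm}[H]
\caption{TT-SVD}\label{alg:ttsvd}
\begin{algorithmic}[1]
\INPUT Tensor $\hat c$ and target rank $r\leqslant n$.
\State Set $\hat U_0=1$.
\For{$k=1,\dots,d-1$}
\State Let $\hat G_k$ consist of $r$ leading left singular vectors of $B_k=(\hat U_{k-1}\otimes I_n)^T\hat c^{(k)}$.
\State Set $\hat U_k=(\hat U_{k-1}\otimes I_n)\hat G_k\in\mathbb R^{n^k\times r}$.
\EndFor
\OUTPUT The tensor $\tilde c$ with $\tilde c^{(d-1)}=\hat U_{d-1}\hat U_{d-1}^T\hat c^{(d-1)}$.
\end{algorithmic}
\end{algorithm}

Ties among singular values may be broken arbitrarily. Each $\hat U_k$ has orthonormal columns. The cores of $\tilde c$ are the reshaped matrices $\hat G_1,\dots,\hat G_{d-1}$ and $\hat U_{d-1}^T\hat c^{(d-1)}$.

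\section{Theoretical results}\label{sec:theory}
We use the Sobolev norm $\|q\|_{H^{\beta}}^2=\sum_{i=0}^{\beta}\|q^{(i)}\|_{L_2}^2$ on $[0,1]$.

\begin{assumption}\label{ass:additive}
The probability density $p^*$ on $[0,1]^d$ has the form
\[
p^*(x)=1+q_1^*(x_1)+\dots+q_d^*(x_d),
\]
where $\max_j\|q_j^*\|_{H^{\beta_0}}\leqslant B^*$ for an integer $\beta_0\geqslant1$ and a constant $B^*\geqslant1$.
\end{assumption}

This is Assumption~1 of \cite{peng2024} without its condition $\min_j\|q_j^*\|_{L_2}\geqslant b^*>0$. The following statement therefore contains their Theorem~1.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:additive} hold. Fix $a>0$, put $C_0=(a+3)B^*$, and suppose that
\begin{equation}\label{eq:snr}
N\geqslant C_0\,d^{2K-1}n^{4K-2}\log(dn).
\end{equation}
Then, with probability at least $1-(dn)^{-a}$, the output of Algorithm~\ref{alg:ttsvd} with $r=2$ satisfies
\begin{equation}\label{eq:main}
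\frac{\|\tilde c-c^*\|_F}{\|c^*\|_F}\leqslant136\sqrt{a+3}\;\sqrt{\frac{dnB^*\log(dn)}{N}\sum_{k=1}^{d-1}\frac1{\sigma_2^2(c^{*(k)})}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. On the way we obtain the sharper estimate \eqref{eq:twoterm}, whose term of order $N^{-1/2}$ involves no singular values. That estimate needs only $N\geqslant(a+3)K\,d^Kn^{2K}\log(dn)$.

The removal of $b^*$ matters in high dimension. If the $q_j^*$ have mean zero, as in the original proof, then nonnegativity of $p^*$ forces $d\leqslant B^*/b^{*2}$ (Remark~\ref{rem:b}). Theorem~\ref{thm:main} allows $d$ to grow while $B^*$ stays fixed.

\section{Conclusion}\label{sec:conclusion}
The error bound of \cite{peng2024} follows from the orthogonality built into TT-SVD and one concentration estimate. The deterministic part holds for every rank and does not use the additive model. Like the original theorem, our result concerns hard thresholding with exact TT-SVD, and it does not cover the soft-thresholding or sketched estimators.

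\appendix

\section{Proof of the main theorem}\label{app:main}

\subsection{Definitions and notations}\label{app:notation}
Write $E=\hat c-c^*$. Suppose that $c^{*(k)}$ has rank $r$ for $1\leqslant k<d$. Let $c^{*(k)}=U_k\Sigma_kV_k^T$ be a compact SVD, so that $U_k$ and $V_k$ have $r$ orthonormal columns, and set $U_0=V_d=1$. Define
\begin{equation}\label{eq:eta}
s_k=\sigma_r(c^{*(k)}),\qquad S=\sum_{k=1}^{d-1}s_k^{-2},\qquad
\eta_k=\big\|(U_{k-1}\otimes I_n)^TE^{(k)}V_k\big\|_F ,
\end{equation}
where $\eta_k$ is defined for $1\leqslant k\leqslant d$.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Since $p^*$ is an additive density, $c^*(1,\dots,1)=1$ and $c^*(l)=0$ for $|l|\geqslant2$. Hence $c^{*(k)}$ vanishes outside its first row and first column, and has rank at most $2$. We may assume that the rank is $2$ for all $1\leqslant k<d$, since otherwise the right side of \eqref{eq:main} is infinite. Put
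\[
t=(a+3)\log(dn),\qquad\rho^2=\frac{dnB^*t}{N},\qquad\epsilon^2=16K^2(dn)^{K-1}\rho^2 .
\]
Condition \eqref{eq:snr} reads $N\geqslant B^*t\,(dn^2)^{2K-1}$. In particular $Kt\leqslant N/(dn^2)^K$.

\medskip\noindent\textbf{Step 1.} We bound the noise by applying Lemma~\ref{lem:noise} to three kinds of maps $T$.
\begin{itemize}
\item For $1\leqslant k\leqslant d$, let $T(A)$ list the entries of $(U_{k-1}\otimes I_n)^TA^{(k)}V_k$ in one column. Taking $m=4n$ and $\tau=t$ gives $\eta_k^2\leqslant64K\rho^2/d$.
\item Let $T(A)$ list the entries $A(l)$ with $|l|\leqslant K$ in one column. Taking $m=(dn)^K$ and $\tau=Kt$ gives $\|E\|_F\leqslant\epsilon$.
\item For $1\leqslant k<d$, let $T(A)$ be the submatrix of $A^{(k)}$ whose row and column multi-indices both have cluster order in $\{1,\dots,K-1\}$. Taking $m=(dn)^{K-1}$ and $\tau=Kt$ gives $\|T(E)\|_2^2\leqslant\epsilon^2/(dn)$. Every nonzero entry of $\hat c^{(k)}$ lies in the first row, the first column or this submatrix. The first row and column form a matrix of rank at most $2$, and $T(c^*)=0$. Hence
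\[
\sigma_3(\hat c^{(k)})\leqslant\|T(\hat c)\|_2=\|T(E)\|_2\leqslant\epsilon/\sqrt{2d}.
\]
For $K=1$ the submatrix is empty and $\sigma_3(\hat c^{(k)})=0$.
\end{itemize}
With $\theta=dn\,e^{-t}=(dn)^{-a-2}$, the probability that any of these bounds fails is at most $8\theta+2\theta^K+\frac2n\theta^K\leqslant11\theta\leqslant(dn)^{-a}$.

\medskip\noindent\textbf{Step 2.} When all the bounds of Step 1 hold, Lemma~\ref{lem:ttsvd} with $r=2$ gives
\begin{equation}\label{eq:twoterm}
\|\tilde c-c^*\|_F\leqslant8\sqrt K\,\rho+80K^2(dn)^{K-1}\rho^2\sqrt S .
\end{equation}
By \eqref{eq:snr}, $(dn)^{K-1}\rho\leqslant n^{1/2-K}\leqslant2^{1/2-K}$. Since $K^22^{-K}\leqslant9/8$ and $\|c^*\|_F\geqslant1$, the second term is at most $128\rho\sqrt S\,\|c^*\|_F$. Since $\|c^*\|_F^2\geqslant2s_k^2$ for each $k$, we have $S\|c^*\|_F^2\geqslant2(d-1)\geqslant K$, so the first term is at most $8\rho\sqrt S\,\|c^*\|_F$. Adding the two bounds proves \eqref{eq:main}.
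\end{proof}

\section{Useful results for the proof of the main theorem}\label{app:lemmas}

\subsection{TT-SVD}
The first lemma is deterministic and uses the notation of Appendix~\ref{app:notation}.

\begin{lemma}\label{lem:ttsvd}
Let $c^*$ be any tensor such that $c^{*(k)}$ has rank $r$ for $1\leqslant k<d$. Let $\hat c=c^*+E$, and suppose that
\[
\|E\|_F\leqslant\epsilon\qquad\text{and}\qquad\sigma_{r+1}(\hat c^{(k)})\leqslant\epsilon/\sqrt{rd}\quad(1\leqslant k<d).
\]
Then the output of Algorithm~\ref{alg:ttsvd} satisfies
\[
\|\tilde c-c^*\|_F\leqslant\Big(\sum_{k=1}^d\eta_k^2\Big)^{1/2}+5\epsilon^2\sqrt S .
\]
\end{lemma}

\begin{proof}
Let $P_k=\hat U_k\hat U_k^T$ for $0\leqslant k<d$, and let $P_d=0$. Acting on tensors, these are orthogonal projections with decreasing ranges, and $P_0=I$. The differences $D_k=P_{k-1}-P_k$, $1\leqslant k\leqslant d$, are therefore mutually orthogonal projections with sum $I$. Each $D_k$ acts on the first $k$ indices, and $\tilde c=D_d\hat c$.

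For $k<d$, let $Y_k$ and $R_k$ be the parts retained and discarded at step $k$:
\begin{align*}
Y_k&=(P_k\hat c)^{(k)}=(\hat U_{k-1}\otimes I_n)\,\hat G_k\hat G_k^TB_k,\\
R_k&=(D_k\hat c)^{(k)}=(\hat U_{k-1}\otimes I_n)\,(I-\hat G_k\hat G_k^T)B_k .
\end{align*}
Because $\hat G_k$ consists of leading left singular vectors of $B_k$,
\begin{equation}\label{eq:residual}
R_kY_k^T=0,\qquad\|R_k\|_2=\sigma_{r+1}(B_k)\leqslant\sigma_{r+1}(\hat c^{(k)})\leqslant\epsilon/\sqrt{rd}.
\end{equation}

\medskip\noindent\textbf{Step 1.} We split the error. Define $u\in\mathbb R^d$ and $v\in\mathbb R^{d-1}$ by
\[
u_k=\|(D_kE)^{(k)}V_k\|_F,\qquad v_k=\|R_kV_k\|_F .
\]
The component $D_d(\tilde c-c^*)=D_dE$ has norm $u_d$. For $k<d$ we have $D_k(\tilde c-c^*)=-D_kc^*$. The rows of $(D_kc^*)^{(k)}$ lie in the row space of $c^{*(k)}$, and $c^*=\hat c-E$, so
\[
\|D_kc^*\|_F=\|(D_kc^*)^{(k)}V_k\|_F\leqslant u_k+v_k .
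\]
The components are orthogonal. In terms of Euclidean norms, this gives
\begin{equation}\label{eq:split}
\|\tilde c-c^*\|_F\leqslant\|u\|+\|v\| .
\end{equation}

\medskip\noindent\textbf{Step 2.} We first bound \eqref{eq:split} crudely. We have $\|u\|^2\leqslant\sum_k\|D_kE\|_F^2\leqslant\epsilon^2$ and $v_k\leqslant\sqrt r\,\|R_k\|_2\leqslant\epsilon/\sqrt d$. Thus $\|\tilde c-c^*\|_F\leqslant2\epsilon$. For $k<d$ we have $(I-P_k)\tilde c=0$, and so
\begin{equation}\label{eq:crude}
\|(I-P_k)c^*\|_F\leqslant2\epsilon,\qquad\|c^{*(k)}-Y_k\|_F=\|(I-P_k)c^*-P_kE\|_F\leqslant3\epsilon .
\end{equation}

\medskip\noindent\textbf{Step 3.} We now bound \eqref{eq:split} again, using \eqref{eq:crude}. Fix $1\leqslant k<d$. By \eqref{eq:residual},
\begin{equation}\label{eq:v}
s_kv_k\leqslant\|R_kV_k\Sigma_k\|_F=\|R_k(c^{*(k)})^T\|_F=\|R_k(c^{*(k)}-Y_k)^T\|_F\leqslant3\epsilon^2 .
\end{equation}
Let $P_k^*=U_kU_k^T$. Then
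\[
\|P_k(I-P_k^*)\|_2=\|(I-P_k)U_k\|_2\leqslant\frac{\|(I-P_k)c^*\|_F}{s_k}\leqslant\frac{2\epsilon}{s_k},
\]
where the equality holds because the square of each side is $1-\sigma_r^2(\hat U_k^TU_k)$. Using $D_{k+1}=D_{k+1}P_k$ and $E=P_k^*E+(I-P_k^*)E$, we get
\begin{equation}\label{eq:u}
u_{k+1}\leqslant\|(P_k^*E)^{(k+1)}V_{k+1}\|_F+\|P_k(I-P_k^*)E\|_F\leqslant\eta_{k+1}+\frac{2\epsilon^2}{s_k}.
\end{equation}
Also $u_1\leqslant\eta_1$. Hence \eqref{eq:v} and \eqref{eq:u} give $\|v\|\leqslant3\epsilon^2\sqrt S$ and $\|u\|\leqslant(\sum_k\eta_k^2)^{1/2}+2\epsilon^2\sqrt S$. The lemma follows from \eqref{eq:split}.
\end{proof}

\subsection{Ground truth density function}

\begin{lemma}\label{lem:moment}
Under Assumption~\ref{ass:additive}, every tensor $A$ satisfies
\[
\int\langle\xi(x),A\rangle^2\,p^*(x)\dd x\leqslant4KB^*\|A\|_F^2 .
\]
\end{lemma}

\begin{proof}
Take each $q_j^*$ to be continuous and put $h_j=q_j^*-\min q_j^*$. Then $0\leqslant h_j\leqslant\int_0^1|(q_j^*)'|\leqslant B^*$. With $w_0=\min p^*\geqslant0$ and $w_j=\int_0^1h_j$, we have
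\[
p^*(x)=w_0+\sum_{j=1}^dh_j(x_j),\qquad w_0+w_1+\dots+w_d=1 .
\]
Let $f=\langle\xi,A\rangle=\sum_{|l|\leqslant K}A(l)\Phi_l$, and let $f_j$ be the part of this sum with $l_j\neq1$. Each term occurs in at most $K$ of the $f_j$, so $\sum_j\|f_j\|_{L_2}^2\leqslant K\|A\|_F^2$. Both $f$ and $f-f_j$ have $L_2$ norm at most $\|A\|_F$, and $f-f_j$ does not depend on $x_j$. From $f^2\leqslant2(f-f_j)^2+2f_j^2$ we therefore get
\[
\int f^2(x)\,h_j(x_j)\dd x\leqslant2w_j\|A\|_F^2+2B^*\|f_j\|_{L_2}^2 .
\]
Summing over $j$ and adding $w_0\|f\|_{L_2}^2$ gives $\int f^2p^*\leqslant(2+2KB^*)\|A\|_F^2\leqslant4KB^*\|A\|_F^2$.
\end{proof}

\begin{remark}\label{rem:b}
If each $q_j^*$ has mean zero, then $q_j^*=h_j-w_j$ and $\|q_j^*\|_{L_2}^2\leqslant\int_0^1h_j^2\leqslant B^*w_j$. Hence $\sum_j\|q_j^*\|_{L_2}^2\leqslant B^*$, and a common lower bound $b^*$ on these norms implies $d\leqslant B^*/b^{*2}$. The proof of Theorem~\ref{thm:main} does not use this fact.
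\end{remark}

\subsection{Concentration of cluster basis estimators}
We use the matrix Bernstein inequality in the following form \citep[Theorem~1.6]{tropp2012}. Let $Z_1,\dots,Z_N$ be independent $m_1\times m_2$ random matrices with $\E Z_i=0$ and $\|Z_i\|_2\leqslant L$ almost surely. If $\|\sum_i\E Z_iZ_i^T\|_2$ and $\|\sum_i\E Z_i^TZ_i\|_2$ are both at most $\nu$, then for all $\lambda\geqslant0$,
\begin{equation}\label{eq:bernstein}
\p\Big(\Big\|\sum_{i=1}^NZ_i\Big\|_2\geqslant\lambda\Big)\leqslant(m_1+m_2)\exp\Big(-\frac{\lambda^2/2}{\nu+L\lambda/3}\Big).
\end{equation}

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{ass:additive} hold. Let $T$ be a nonrandom linear map from tensors to matrices with at most $m$ rows and at most $m$ columns, such that $\|T(A)\|_F\leqslant\|A\|_F$ for all $A$. If $0<\tau\leqslant N/(dn^2)^K$, then with probability at least $1-2me^{-\tau}$,
\[
\|T(\hat c-c^*)\|_2^2\leqslant\frac{16KB^*m\tau}{N}.
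\]
\end{lemma}

\begin{proof}
Put $Z_i=T(\xi(x^{(i)})-c^*)$, so that $\E Z_i=0$ and $T(\hat c-c^*)=\frac1N\sum_iZ_i$. For every $x$,
\[
\|\xi(x)\|_F^2\leqslant\Big(1+\sum_{j=1}^d\sum_{l_j=2}^n\phi_{l_j}^2(x_j)\Big)^K\leqslant(dn^2)^K\leqslant N/\tau .
\]
The mean $c^*$ obeys the same bound, so we may take $L=2\sqrt{N/\tau}$.

For unit vectors $y$ and $z$, the linear functional $A\mapsto y^TT(A)z$ has norm at most $1$. A variance is at most a second moment, so Lemma~\ref{lem:moment} gives $\E(y^TZ_iz)^2\leqslant4KB^*$. Summing over the coordinate vectors $z$ shows that $\|\E Z_iZ_i^T\|_2\leqslant4KB^*m$. Summing over the coordinate vectors $y$ gives the same bound for $\E Z_i^TZ_i$. We may thus take $\nu=4KB^*mN$, which is at least $4N$.

For $\lambda=2\sqrt{\nu\tau}$ we have $L\lambda/3=\frac43\sqrt{N\nu}\leqslant\nu$, so the right side of \eqref{eq:bernstein} is at most $2me^{-\tau}$. Finally, $(\lambda/N)^2=16KB^*m\tau/N$.
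\end{proof}

\end{document}
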